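# Optimal Memory–Accuracy Trade-offs for Signature Kernel Computations via Local Moment Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Tilewise power series solvers compute the signature kernel of two time series with $n$ steps in quadratic time and linear memory. At degree $N$ they store about $N$ numbers per grid edge, and their known error bound is of order $n^{-N}$ for Lipschitz data. We give a tilewise solver with the same order of runtime that stores $N+\delta$ numbers per edge, for any $\delta>0$, and has error $O(n^{-2N-1})$. Its Gram matrices are positive semidefinite. On bounded sets of $\alpha$-Hölder rough data, where the earlier bound diverges, its error is $O(n^{1-(2N+2)\alpha})$ in every dimension, provided $(2N+2)\alpha\ge1$. We also prove a matching lower bound. For every non-integer $\mu>0$ and every $\alpha\in(0,1]$, the smallest worst-case error of any solver that sweeps the tiles once with a continuous state of $\mu n$ numbers has exact order $\min\{1,n^{1-2\lceil\mu\rceil\alpha}\}$.

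## 1 Introduction

Learning from sequential data requires a way to compare time series that respects the order of events. The signature kernel [10] does this by taking the inner product of their iterated integrals. It solves a Goursat PDE [17] whose coefficient is constant on each tile of an $n\times n$ grid, where $n$ is the number of time steps. The data enter only through inner products of increments, so the kernel remains computable in high dimension.

For long series, memory is a main constraint. Tamayo-Rios, Schell and Alaifari [19] address it with `PowerSig`, which passes truncated power series from tile to tile and stores only the current front. Let $X$ be the supremum of the absolute value of the PDE coefficient, after rescaling the domain to the unit square. At degree $N$, their guarantee [19, Propositions 2.8 and A.3] bounds the error in each kernel value by

$$
\frac12\prod_{\nu=0}^{2n}I_0\!\Big(\frac{2\sqrt{\nu X}}{n}\Big)\Big(1+\frac{2n}{N+2}\Big)\frac{(2X/n)^{N+1}}{((N+1)!)^2},\tag{1}
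$$

where $I_0$ is the modified Bessel function. For fixed $X$ this has order $n^{-N}$, and the product tends to $e^{2X}$. If the increments have size $n^{-\alpha}$ with $\alpha<1$, then $X$ can have order $n^{2-2\alpha}$, and (1) diverges for every fixed $N$.

We determine how much accuracy a given amount of memory can buy. Our solver passes moments across edges in place of Taylor coefficients, and restores an endpoint value once every $L$ edges. The contributions are as follows.

1. **More Than Twice the Order.** With $N+1/L$ numbers per edge, the solver has order $2N+1$. The bound is explicit, and $e^{8\sqrt X}$ takes the place of $e^{2X}$ (Theorem 2.9(a)).
2. **Uniform Accuracy on Rough Data.** On $\alpha$-Hölder rough data the error is $O(n^{1-(2N+2)\alpha})$ (Theorem 2.9(b)). The exact rate of the power series scheme is $n^{1-(N+1)\alpha}$ (Proposition 3.1), so a sharper analysis of that scheme cannot close the gap.
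3. **Optimality.** No single-sweep solver, linear or nonlinear, has a better rate with $\mu<N+1$ numbers per edge. This holds at every level of roughness (Theorem 2.4).

Section 2 presents the method and the results, and Section 3 compares them with the power series scheme. All proofs are in Appendix A.

### 1.1 Related Work

Király and Oberhauser [10] compute truncated signature kernels by dynamic programming. Their higher-order discretizations replace the signature by a product of truncated exponentials. Salvi et al. [17] derive the Goursat PDE and a second-order finite difference scheme.

The work closest to ours is [19], together with the concurrent paper of Cass, Piatti and Pei [5], where an estimate of the form (1) first appeared. The latter also proposes an interpolation scheme, but its convergence theorem concerns the power series scheme. For rough inputs, Lemercier, Lyons and Salvi [11] obtain high-order schemes from log-signatures, with a number of unknowns that grows with the dimension. Cass, Crisan, Iannucci and Turner [4] prove well-posedness and stability of the rough kernel equation.

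Doubling the order through orthogonality is classical for Gauss and Galerkin methods [3, 9]; see [2] for two-dimensional Volterra equations. For ordinary differential equations, these methods reach order $2N$ with $N$ unknowns per step. On most edges we impose conditions of the Radau type familiar from discontinuous Galerkin methods [12]. Chaining them continuously, with an occasional correction, gains a further order for an arbitrarily small amount of extra memory per edge.

Our lower bound uses the Borsuk–Ulam theorem as in the theory of nonlinear widths [7, 18]. Its hard instances combine polynomial set designs [15], the commutator loops behind Chow's theorem (see [8]), and the vector balancing theorem of Bárány and Grinberg [1].

## 2 Signature Kernels via Local Moment Matching

### 2.1 The Signature Kernel

We identify a time series $x=(x_0,\dots,x_n)$ in $\mathbb R^d$ with its piecewise linear interpolant on $[0,n]$. Put $\Delta_kx=x_k-x_{k-1}$. The intervals $I_k=[k-1,k]$, $1\le k\le n$, are the *edges*, and the squares $I_k\times I_l$ are the *tiles*. The signature $S(x)_{s,t}$ has levels $S^0=1$ and

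$$
S^k(x)_{s,t}=\int_{s<t_1<\dots<t_k<t}dx_{t_1}\otimes\dots\otimes dx_{t_k}.
$$

Each level carries the Hilbert–Schmidt inner product. We omit $s,t$ when the whole path is meant.

**Definition 2.1 (Signature Kernel).** The signature kernel is $K(x,y)=\sum_{k\ge0}\langle S^k(x),S^k(y)\rangle$.

Let $\rho$ equal $\rho_{k,l}=\langle\Delta_kx,\Delta_ly\rangle$ on $I_k\times I_l$, and let $(Vf)(t)=\int_0^tf$. By [17], $K(x,y)=\kappa(n,n)$, where

$$
\kappa=1+(V\otimes V)(\rho\kappa).\tag{2}
$$

We measure roughness by the usual homogeneous Hölder rough path norm.

**Definition 2.2.** For $\alpha\in(0,1]$ and $R>0$, the class $\mathcal H_n(\alpha,R)$ consists of the series, in any dimension, that satisfy

$$
\|S^k(x)_{s,t}\|\le R^k\Big(\frac{t-s}{n}\Big)^{k\alpha}\qquad(1\le k\le\lfloor1/\alpha\rfloor,\ \ 0\le s\le t\le n).
$$

Lyons' extension theorem [13, Theorem 2.2.1] gives a constant $C_\alpha$, independent of $d$, such that these series satisfy

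$$
\|S^k(x)_{s,t}\|\le\frac{(C_\alpha R)^k}{\Gamma(1+k\alpha)}\Big(\frac{t-s}{n}\Big)^{k\alpha}\qquad\text{for all }k\ge1.\tag{3}
$$

### 2.2 The Memory–Accuracy Trade-off

**Definition 2.3 (Sweep).** A *sweep with memory $\mu n$* reads each $\rho_{k,l}$ once, in a fixed order in which $(k,l)$ comes after $(k-1,l)$ and $(k,l-1)$. At every stage, its state is a point of $\mathbb R^{\lfloor\mu n\rfloor}$ that depends continuously on the entries read so far. Its output is determined by this state and the unread entries.

There is no limit on the computation performed between reads. At fixed discretization parameters, the grid solvers of [5, 10, 17, 19] are of this type, whether they run by rows, columns or anti-diagonals.

Let $\mathcal E_n(\mu,\alpha,R)$ be the infimum, over sweeps with memory $\mu n$, of the worst-case absolute error in $K(x,y)$ for $x,y\in\mathcal H_n(\alpha,R)$.

**Theorem 2.4.** *Let $\mu>0$ be a non-integer, $\alpha\in(0,1]$ and $R>0$. There are $c,C>0$ such that, for all large $n$,*

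$$
c\,\min\{1,n^{1-2\lceil\mu\rceil\alpha}\}\le\mathcal E_n(\mu,\alpha,R)\le C\,\min\{1,n^{1-2\lceil\mu\rceil\alpha}\}.
$$

*The upper bound is attained with $O(n^2d)$ arithmetic operations. The lower bound already holds in a fixed dimension that depends only on $\mu$.*

In particular, uniform convergence is possible exactly when $2\lceil\mu\rceil\alpha>1$.

### 2.3 A Moment-Matching Approximation of the Volterra Operator

Fix $N\ge0$ and $1\le L\le n$. Group the edges into consecutive *blocks* of $L$ edges, allowing the last block to be shorter. Call the last edge of each block *final*.

Let $\mathcal S$ be the space of continuous functions that are polynomials of degree at most $N+1$ on final edges and at most $N$ on the other edges. Its restriction to a block of $L'$ edges has dimension $NL'+2$.

**Definition 2.5.** For continuous $F$, let $PF$ be the element of $\mathcal S$ such that $F-PF$

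- is orthogonal on every edge to the polynomials of degree less than $N$, and
- vanishes at the endpoints of every block.

Set $J=PV$ and $E=V-J$.

For an operator $T$ on $L^2[0,n]$, write $T_{ji}:L^2(I_i)\to L^2(I_j)$ for its components. On each edge, let $\Pi^\perp$ be the orthogonal projection onto the complement of the polynomials of degree less than $N$.

**Lemma 2.6.** *The projection $P$ is well defined. We have $E_{ji}=0$ unless $i\le j$ and both edges lie in the same block. Moreover,*

$$
E_{ji}=\Pi^\perp E_{ji}\Pi^\perp,\qquad\|E_{ji}\|\le1,\qquad\|J_{ji}\|\le2.
$$

The gain in order comes from having $\Pi^\perp$ on both sides of the defect.

### 2.4 Computing the Approximate Kernel

We replace (2) by

$$
\hat\kappa=1+(J\otimes J)(\rho\hat\kappa),\qquad\hat K(x,y):=\hat\kappa(n,n).\tag{4}
$$

For a word $\omega=(\omega_1,\dots,\omega_r)$ in the letters $1,\dots,n$, define

$$
e(\omega)=\langle1,V_{\omega_r\omega_{r-1}}\cdots V_{\omega_2\omega_1}1\rangle,\qquad
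w(\omega)=\langle1,J_{\omega_r\omega_{r-1}}\cdots J_{\omega_2\omega_1}1\rangle,
$$

with $e=w=1$ for $r\le1$. Both vanish unless $\omega$ is nondecreasing. We have

$$
S^r(x)=\sum_{|\omega|=r}e(\omega)\,\Delta_{\omega_1}x\otimes\dots\otimes\Delta_{\omega_r}x.
$$

Define $\hat S^r(x)$ by the same formula with $w$ in place of $e$.

**Proposition 2.7.** *Suppose that $\max|\rho_{k,l}|\le1/16$. Then (4) has a unique solution, and*

$$
\hat K(x,y)=\sum_{r\ge0}\langle\hat S^r(x),\hat S^r(y)\rangle.\tag{5}
$$

*Given precomputed constants that depend only on $N$, a sweep computes $\hat K(x,y)$ with $O(n^2(d+(N+1)^2))$ arithmetic operations and memory*

$$
Nn+\lceil n/L\rceil+O\big((N+1)(N+L)\big).
$$

**Example 2.8.** Take $N=1$ and $L\ge2$. On the first edge, $J1=t$ and $Jt=t/3$. The function $t/3$ is only linear, but it has the same mean as $Vt=t^2/2$. Hence $w(1,1,1)=1/6=e(1,1,1)$. Taylor truncation at degree one already loses the coefficient $e(1,1)=1/2$. $\diamond$

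**Theorem 2.9.**

*(a) If $X:=n^2\max|\rho_{k,l}|\le n^2/16$, then*

$$
|K(x,y)-\hat K(x,y)|\le\frac{800\,L\,e^{8\sqrt X}}{16^N(N!)^2(2N+2)!}\cdot\frac{X^{2N+2}}{n^{2N+1}}.
$$

*For a family of $m$ series, take the maximum in $X$ over all pairs, including equal ones. The approximate Gram matrix is then positive semidefinite, and its Frobenius error is at most $m$ times this bound.*

*(b) Suppose that all increments of $x$ and $y$ have norm at most $h\le1/4$. Suppose also that $\sum_{k\ge0}\|S^k_{s,t}\|\le A$ for both paths and all $s\le t$. Then*

$$
|K(x,y)-\hat K(x,y)|\le A^2(e^{2A\eta}-1),\qquad\eta=\frac{16\,L\,e^{4Lh}}{16^N(N!)^2}\,n\,h^{2N+2}.
$$

*In particular, if $(2N+2)\alpha\ge1$, the error on $\mathcal H_n(\alpha,R)$ is $O(n^{1-(2N+2)\alpha})$, with a constant that depends only on $N,L,\alpha,R$.*

## 3 Comparison with Local Power Series

**Accuracy.** The next result gives the exact rate of the degree-$N$ scheme of [5, 19].

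**Proposition 3.1.** *Let $N\ge1$ and $(N+1)\alpha>1$. The worst-case error of the degree-$N$ power series scheme on $\mathcal H_n(\alpha,R)$ is $\Theta(n^{1-(N+1)\alpha})$.*

**Memory Usage and Runtime.** Both methods use $O(d+(N+1)^2)$ operations per tile. In the table we credit the power series scheme with a column sweep and with dropping its redundant constant coefficients.

| Method | Memory | Lipschitz data | $\alpha$-Hölder data |
|---|---|---|---|
| Power series [5, 19] | $\sim Nn$ | $n^{-N}$ | $n^{1-(N+1)\alpha}$ |
| Moment matching | $\sim(N+1/L)n$ | $n^{-2N-1}$ | $n^{1-(2N+2)\alpha}$ |
| Lower bound for all sweeps | $\mu n$, $\mu<N+1$ | $n^{-2N-1}$ | $n^{1-(2N+2)\alpha}$ |

The entries of the last column apply when their exponents are negative. The default degree $N=7$ in [19] uses eight coefficients per edge and has order $7$. Taking $N=7$ and $L=8$ in (4) uses $7.125$ numbers per edge and has order $15$.

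**Limitations.** The results concern exact arithmetic, and we report no floating-point experiments. Unlike (1), Theorem 2.9 assumes $|\rho_{k,l}|\le1/16$. This can be arranged by subdividing edges, and when it fails the product in (1) already exceeds $(1+n/16)^n$. The lower bound does not cover solvers that make several passes or that use the coordinates of the data.

## 4 Conclusion

Passing moments between tiles raises the order of tilewise signature kernel solvers from $N$ to $2N+1$, with almost the same memory and the same order of runtime. The resulting rate is optimal among sweeps at every level of roughness. Remaining questions include the exact behaviour at integer $\mu$, where the optimal exponent jumps, and the trade-off when several passes are allowed.

## A Mathematical Proofs

Throughout, $q=2N+2$. On each edge, $p_k$ is the shifted Legendre polynomial of degree $k$. Its left and right endpoint values are $(-1)^k$ and $1$, and $\|p_k\|_2=(2k+1)^{-1/2}$.

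### A.1 Proof of Lemma 2.6

Construct $PF$ from left to right, starting from $PF(0)=F(0)$. On each edge, orthogonality fixes the coefficients of $p_0,\dots,p_{N-1}$. On a non-final edge, the left value fixes the coefficient of $p_N$. On a final edge, the two endpoint values fix those of $p_N$ and $p_{N+1}$.

Thus $P$ is well defined and is the identity on $\mathcal S$. Moreover, $PF$ on $I_j$ depends only on $F$ between the start of the block and $j$. If $f$ is supported on $I_i$, then $Vf$ vanishes before $I_i$ and is constant on later blocks. This gives the support claim for $E_{ji}$.

The orthogonality conditions say that $E=\Pi^\perp E$. If $f$ has degree less than $N$ on every edge, then $Vf\in\mathcal S$ and $Ef=0$. Hence $E=E\Pi^\perp$.

For $N=0$, the integral kernel of $E$ on a block is $\mathbf 1_{s<t}-r(t)$, where $r$ vanishes before the final edge and rises linearly to $1$ on it. This kernel is bounded by $1$ in absolute value, so $\|E_{ji}\|\le1$.

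Now let $N\ge1$. Take $f$ supported on $I_i$ with $\|f\|_2=1$, and put $g=Ef$. On a non-final edge $I_j$ we have $g\perp p_N'$ and $(Jf)'\perp p_N$. Integration by parts gives

$$
g(j)-(-1)^Ng(j-1)=\int_{I_j}fp_N.
$$

The right side vanishes for $j\ne i$, and $g$ vanishes at block endpoints. Therefore $|g|\le(2N+1)^{-1/2}$ at all integers.

On any edge, let $f_\perp$ be the component of $f$ orthogonal to the polynomials of degree at most $N$. Let $g_0$ be its primitive starting from zero. Then $g_0$ vanishes at both endpoints, so $\|g_0\|_2\le1/\pi$ by Wirtinger's inequality. Integration by parts shows that $g_0$ is orthogonal to the polynomials of degree less than $N$.

The difference $g-g_0$ has the same orthogonality and is a polynomial of degree at most $N+1$. Thus $g-g_0=up_N+vp_{N+1}$, and its endpoint values give

$$
|u|+|v|=\max\{|u+v|,|u-v|\}\le(2N+1)^{-1/2}.
$$

On this edge, therefore, $\|g\|_2\le1/\pi+1/(2N+1)<1$. Finally, $\|V_{ji}\|\le1$ gives $\|J_{ji}\|\le2$. $\square$

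### A.2 Proof of Proposition 2.7

Equation (4) is a finite linear system on the tilewise polynomials of degree at most $N+1$ in each variable. Its operator $(J\otimes J)\rho$ is block triangular. The diagonal blocks are $\rho_{k,l}J_{kk}\otimes J_{ll}$ and have norm at most $1/4$. Hence the spectral radius is at most $1/4$, and the Neumann series converges to the unique solution.

Since $(Jf)(n)=\int_0^nf$, the $r$-th term of this series at $(n,n)$ is

$$
\sum_{|\omega|=|\omega'|=r}w(\omega)w(\omega')\prod_{i=1}^r\rho_{\omega_i,\omega_i'}.\tag{6}
$$

This proves (5).

For the algorithm, consider a product of two blocks, $\mathcal B=[\sigma,\sigma']\times[\tau,\tau']$. The projection $P$ acts blockwise and preserves constants and block endpoint values. Therefore, on $\mathcal B$,

$$
\hat\kappa(s,t)=\hat\kappa(s,\tau)+\big[\hat\kappa(\sigma,t)-\hat\kappa(\sigma,\tau)\big]+(J\otimes J)(\mathbf 1_{\mathcal B}\,\rho\hat\kappa)(s,t).
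$$

Process these rectangles column by column, from bottom to top. For each block of $L'$ edges on the vertical front, store the function in brackets, which takes $NL'+1$ numbers. The total is $Nn+\lceil n/L\rceil$. Only one horizontal trace $\hat\kappa(\cdot,\tau)|_{[\sigma,\sigma']}$ is needed at a time.

Inside $\mathcal B$, process the tiles in the same order. The construction of $P$ gives

$$
(Jf)|_{I_j}=J_{jj}(f|_{I_j})+(Vf)(j-1)\,u_j+(Jf)(j-1)\,v_j,
$$

where $J_{jj}$ and the polynomials $u_j,v_j$ depend only on whether $I_j$ is final. Apply this in each variable to $J\otimes J=(J\otimes\mathrm{id})(\mathrm{id}\otimes J)$. The influence of earlier tiles is then carried by two vectors of length $N+2$ for each row and each column of $\mathcal B$.

The coefficient matrix $C$ of the current tile solves

$$
C-\rho_{k,l}J_{kk}CJ_{ll}^{\top}=C_0.
$$

Forming $C_0$ and updating the carried vectors costs $O((N+1)^2)$. In precomputed Jordan bases the two possible matrices $J_{jj}$ are bidiagonal, so substitution solves for $C$ at the same cost. Changing the basis of a trace costs $O((N+1)^2)$ per edge.

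The workspace is $O((N+1)(N+L))$, and all stored numbers are continuous in the entries read. Computing $\rho_{k,l}$ costs $O(d)$. $\square$

### A.3 Proof of Theorem 2.9

Write $\ll$ for coefficientwise inequality of power series, and put

$$
\chi=\frac{2}{4^NN!},\qquad\Psi(z)=\frac{1+nz}{(1-2z)^{n+2}},\qquad\Omega(z)=\sum_\omega|w(\omega)-e(\omega)|\,z^{|\omega|}.
$$

For $0\le z\le1/4$ we have $(1-2z)^{-1}\le\min\{2,e^{3z}\}$, and hence

$$
\Psi(z)\le4e^{4nz}.\tag{7}
$$

**Lemma A.1.** $\Omega(z)\ll\chi^2nL\,z^q\,\Psi(z)$.

*Proof.* For $N\ge1$, Chebyshev interpolation on $[0,1]$ gives $\|\Pi^\perp f\|_2\le\chi\|f^{(N)}\|_\infty$. For $N=0$ this inequality is trivial.

Consider a nondecreasing word $\omega=\omega'i^{a+1}$, where all letters of $\omega'$ are less than $i$. In the local coordinate $u\in[0,1]$ on $I_i$,

$$
f_\omega:=V_{\omega_r\omega_{r-1}}\cdots V_{\omega_2\omega_1}1=e(\omega')\,\frac{u^a}{a!}.
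$$

So $\|\Pi^\perp f_\omega\|_2$ vanishes for $a<N$, and is at most $\chi\,e(\omega')/(a-N)!$ otherwise. Since $\sum_{\omega'}e(\omega')z^{|\omega'|}=e^{(i-1)z}$, we obtain

$$
\sum_{\omega\text{ ending in }i}\|\Pi^\perp f_\omega\|_2\,z^{|\omega|}\ll\chi z^{N+1}e^{iz}.
$$

By reflection, the corresponding sum for the adjoint products, over words starting with $j$, is $\ll\chi z^{N+1}e^{(n-j+1)z}$.

Substitute $J=V-E$ in the product defining $w(\omega)$. In terms with at least two factors $E$, keep the first and the last, and recombine the factors between them. This gives

$$
J\cdots J-V\cdots V=-\sum(V\cdots V)E(V\cdots V)+\sum(V\cdots V)E(J\cdots J)E(V\cdots V),
$$

where the sums run over the positions of the displayed factors $E$. By Lemma 2.6, we may apply $\Pi^\perp$ to both outer vectors.

In the first sum, the initial subword ends in some $i$ and the terminal subword starts with some $j\ge i$ in the same block. There are at most $nL$ such pairs. The contribution to $\Omega$ is therefore $\ll nL\chi^2z^qe^{(n+1)z}$.

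In the second sum, define $i$ and $j$ in the same way. The middle subword starts with a letter $i'$ in the block of $i$, and all its letters lie in $[i,j]$. There are at most $n^2L$ triples $(i,i',j)$. For each triple, $\|J_{ab}\|\le2$ bounds the generating series of the middle operator norms by $z(1-2z)^{-(j-i+1)}$. Using $e^z\ll(1-2z)^{-1}$, the contribution is $\ll n^2L\chi^2z^{q+1}(1-2z)^{-n-2}$.

Adding the two contributions proves the lemma. $\square$

*Proof of (a).* Put $\varrho=X/n^2$, so that $\sqrt\varrho\le1/4$. Let $\Omega_r$ and $\Psi_r$ be the coefficients of $\Omega$ and $\Psi$. We have $\sum_{|\omega|=r}e(\omega)=n^r/r!$. Comparing (6) with its exact counterpart, and using Lemma A.1 and $(q+s)!\ge q!\,s!$, gives

$$
\begin{aligned}
|K-\hat K|&\le\sum_r\varrho^r\Big(2\Omega_r\frac{n^r}{r!}+\Omega_r^2\Big)\\
&\le2\chi^2nL\frac{(\varrho n)^q}{q!}\sum_s\Psi_s\frac{(\varrho n)^s}{s!}+\chi^4n^2L^2\varrho^q\sum_s\Psi_s^2\varrho^s.
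\end{aligned}
$$

By (7), the first sum over $s$ is at most $\Psi(\sqrt\varrho)e^{n\sqrt\varrho}\le4e^{5\sqrt X}$. The second is at most $\Psi(\sqrt\varrho)^2\le16e^{8\sqrt X}$. We also have $nL\le n^q$ and

$$
\chi^2q!\le4(2N+2)(2N+1)4^{-N}\le12.
$$

Therefore

$$
|K-\hat K|\le(8+192)\,\chi^2nL\,\frac{(X/n)^q}{q!}\,e^{8\sqrt X},
$$

which is the stated bound. The Frobenius estimate follows entrywise. By (5), the approximate Gram matrix is a convergent sum of positive semidefinite matrices. $\square$

*Proof of (b).* Use the submultiplicative norm $\|a\|_1=\sum_k\|a^k\|$ on tensor series.

When $i<j$ lie in different blocks, $J_{ji}f$ is the constant $\int f$. So $w$ factors over blocks, and $\hat S(x)$ is the ordered product of the values $\hat S_b$ obtained from the individual blocks. By Chen's identity, $S(x)$ is likewise the product of the block signatures $S_b$.

For a block of $L'$ edges, Lemma A.1 and (7) give $\|\hat S_b-S_b\|_1\le4\chi^2L'^2h^qe^{4L'h}$. These errors sum to at most $\eta$.

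Expand $\prod_b(S_b+(\hat S_b-S_b))$. A term with $j$ error factors contains $j+1$ runs of exact factors, possibly empty. Each run is the signature of a subinterval and has norm at most $A$. Thus

$$
\|\hat S(x)-S(x)\|_1\le\sum_{j\ge1}A^{j+1}\frac{\eta^j}{j!}=A(e^{A\eta}-1).\tag{8}
$$

The same holds for $y$, and (5) gives the kernel bound. On $\mathcal H_n(\alpha,R)$ we may take $h=Rn^{-\alpha}$, and (3) bounds $A$ in terms of $\alpha$ and $R$. $\square$

### A.4 Proof of Proposition 3.1

On a unit tile, the power series scheme takes bottom coefficients $a_i$ and left coefficients $b_j$. For $0\le i,j\le N$ it forms

$$
c_{ij}=\rho_{k,l}^{\min(i,j)}\frac{|i-j|!}{i!\,j!}\times\begin{cases}a_{i-j},&i\ge j,\\ b_{j-i},&i<j,\end{cases}
$$

and it passes on the row and column sums.

Let $\exp_N$ be the degree-$N$ Taylor polynomial of the exponential. Put $u=\Delta_kx$, $v=\Delta_ly$, $U=\prod_{k'<k}\exp_N(\Delta_{k'}x)$ and $W=\prod_{l'<l}\exp_N(\Delta_{l'}y)$. Since $\langle U'u,W'v\rangle=\rho_{k,l}\langle U',W'\rangle$ for all tensor polynomials $U',W'$, induction over the tiles gives

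$$
a_i=\frac{\langle Uu^i,W\rangle}{i!},\qquad b_j=\frac{\langle U,Wv^j\rangle}{j!},\qquad c_{ij}=\frac{\langle Uu^i,Wv^j\rangle}{i!\,j!}.
$$

The output is therefore $\langle\prod_k\exp_N(\Delta_kx),\prod_l\exp_N(\Delta_ly)\rangle$. The argument for (8), with $\eta=nh^{N+1}e^h$, proves the upper bound.

For the lower bound take $d=1$, so that tensor series are power series in one variable $z$. Let $h=Rn^{-\alpha}/2$. Let $x$ repeat the increments $(h,h,-2h)$ exactly $\lfloor n/3\rfloor$ times and then stay constant. Let $y$ have increments $R/n$. Both lie in $\mathcal H_n(\alpha,R)$, and $K(x,y)=1$. In the norm $\|\cdot\|_1$,

$$
\prod_k\exp_N(z\Delta_kx)=1-\epsilon_nz^{N+1}+o(|\epsilon_n|),\qquad\epsilon_n=\Big\lfloor\frac n3\Big\rfloor\frac{2+(-2)^{N+1}}{(N+1)!}\,h^{N+1}.
$$

The coefficients of $\exp_N(Rz/n)^n$ are uniformly bounded, and that of $z^{N+1}$ tends to $R^{N+1}/(N+1)!$. So the error has order $|\epsilon_n|$, which is $n^{1-(N+1)\alpha}$. $\square$

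### A.5 Auxiliary Constructions for the Lower Bound

A *polygon* is a piecewise linear path with integer breakpoints, where zero increments are allowed. A *loop* is a polygon from $0$ to $0$, and $*$ denotes concatenation. A *form* is a homogeneous polynomial of degree $N+1$, identified with its symmetric tensor.

We use three standard results.

**(Lie)** The logarithm of a signature is a Lie series [6]. Lie polynomials are spanned by right-nested brackets of basis vectors [16].

**(BG)** Let $\mathcal V_1,\mathcal V_2,\dots$ be subsets of the unit ball of a norm on $\mathbb R^k$, with $0\in\operatorname{conv}\mathcal V_i$ for all $i$. Then there are $v_i\in\mathcal V_i$ with $\|v_1+\dots+v_j\|\le2k$ for all $j$ [1].

**(BU)** If $m<D$ and $\sigma:[-1,1]^D\to\mathbb R^m$ is continuous, then $\sigma(\theta)=\sigma(-\theta)$ for some $\theta$ with $\|\theta\|_1\ge D-m$. Indeed, the $m$-skeleton of the cube is $(m-1)$-connected, so it receives an odd map from the sphere $S^m$, and the Borsuk–Ulam theorem applies [14, Section 5.3].

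We also need some elementary properties of $K$. It is unchanged when both paths are reversed, or when $y$ is projected orthogonally onto a subspace containing the increments of $x$. If $x$ is a single segment $v$, then

$$
K(x,y)=\psi(\langle v,y_{\rm end}-y_0\rangle),\qquad\psi(u)=\sum_{k\ge0}\frac{u^k}{(k!)^2}.
$$

Finally,

$$
K(x*x',y)=K(x',y)+\int K(x',y|_{[t,\rm end]})\,d_tK(x,y|_{[0,t]}).\tag{9}
$$

To see this, expand $S(x*x')$ by Chen's identity and use $S^{a+b}(y)=\int dS^a(y)_{0,t}\otimes S^b(y)_{t,\rm end}$ for $a\ge1$.

The first lemma builds a path whose kernel with a second path depends only on that path's current position.

**Lemma A.2.** *Fix a form $Q$ on $\mathbb R^d$ and a unit vector $e_0\perp\mathbb R^d$. For each $\lambda>0$ there is a polygon $x$ in $\mathbb Re_0\oplus\mathbb R^d$, with $O(1)$ edges of length $O(\lambda)$, such that*

$$
K(x,\lambda e_0*z)=F(z_{\rm end})
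$$

*for every polygon $z$ in $\mathbb R^d$ starting at $0$. Here $F$ is entire, and $F(u)=1+cQ(u)+O(|u|^{N+2})$ near $0$ for some $c>0$.*

*Proof.* No coefficient of $\psi$ vanishes, and $k$-th powers of linear functions span the homogeneous polynomials of degree $k$. So the Taylor polynomials of order $N+1$ of the functions $\psi(\langle v,\cdot\rangle)$ span all polynomials of degree at most $N+1$. Choose finitely many $m_i,v_i$ with

$$
\sum_im_i\psi(\langle v_i,u\rangle)=Q(u)+O(|u|^{N+2}).
$$

Since $\psi'(0)=1$, for small $\epsilon>0$ there are $s_0=0$ and $s_i\in[-\lambda,\lambda]$ with $\psi(\lambda s_i)-\psi(\lambda s_{i-1})=\epsilon m_i$. Let $x$ be the concatenation, over $i$, of the three segments

$$
-\lambda v_i,\qquad(s_i-s_{i-1})e_0,\qquad\lambda v_i.
$$

The projection of $x$ to $\mathbb R^d$ has trivial signature. During the $i$-th middle segment, the projection of the remaining path has signature $\exp(\lambda v_i)$. Applying (9) to $\lambda e_0*z$ therefore gives

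$$
K(\lambda e_0*z,x)=1+\epsilon\sum_im_i\psi(\lambda\langle v_i,z_{\rm end}\rangle).
$$

This proves the claim with $c=\epsilon\lambda^{N+1}$. $\square$

**Lemma A.3.** *Let $\xi$ be a Lie polynomial over $\mathbb R^d$ with components in degrees $2,\dots,M$. There is a loop whose signature equals $\exp\xi$ through level $M$. Its number of edges is independent of $\xi$ and is $O_M(d^{M-1})$. Its vertices are continuous in $\xi$, and their last coordinates do not depend on $\xi$.*

*Proof.* Suppose that a loop with signature $S$ matches $\exp\xi$ through level $k-1$, where $k\ge2$. By (Lie), level $k$ of $S^{-1}\exp\xi$ is a Lie polynomial. Write it as

$$
\sum_{i\in\{1,\dots,d\}^{k-1}}[e_{i_1},[\dots,[e_{i_{k-1}},v_i]\dots]].
$$

By antisymmetry of the innermost bracket, we can take $v_i\perp e_d$. We can also take the $v_i$ to depend linearly on this Lie polynomial.

For each $i$, append the iterated group commutator of the segments $e_{i_1},\dots,e_{i_{k-1}},v_i$. This is a loop with $O_k(1)$ edges. Its signature is $1$ plus the displayed bracket plus terms of higher level. The new loop matches $\exp\xi$ through level $k$, and induction completes the proof. $\square$

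**Lemma A.4.** *Let $0<\mu<N+1$. There are a loop $\gamma$ in some $\mathbb R^{d_0}$, with $g$ edges, and forms $f_1,\dots,f_r,\tilde f_1,\dots,\tilde f_r$ with $r>\mu g$, such that:*

1. *$S^k(\gamma)=0$ for $1\le k\le N$;*
2. *$\int\tilde f_j(\gamma)\,df_i(\gamma)=\delta_{ij}$;*
3. *for $0\le a\le N$, contracting $\tilde f_j$ with any $N+1$ slots of $S^{N+1+a}(\gamma)$ gives zero.*

*Proof.* We show that the bilinear map $\beta(f,\tilde f)=\int\tilde f(\gamma)\,df(\gamma)$ on forms can have rank close to $(N+1)g$.

*A short loop.* Fix $g_0>4$ with $(N+1)(g_0-4)>\mu g_0$. Split $k_0=(N+1)(g_0-1)$ coordinates into sets $O_1,\dots,O_{g_0-1}$ of size $N+1$. Consider the loop with vertices $0,\mathbf 1_{O_1},\dots,\mathbf 1_{O_{g_0-1}},0$.

Let $\mathcal W$ be the space of edgewise polynomials of degree at most $N$ on $[0,g_0]$. The pairing $(u,\tilde u)\mapsto\int u\,V\tilde u$ is nondegenerate on $\mathcal W$. Indeed, if $V\tilde u\perp\mathcal W$, then $V\tilde u$ is a multiple of $p_{N+1}$ on each edge. It is continuous and starts at zero, so it vanishes on one edge after another.

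Now evaluate squarefree monomials of degree $N+1$ along the loop. The product of the coordinates in $O_j$ equals $1$ at vertex $j$ and $0$ at the other vertices. For $1\le a\le N$ and $2\le j\le g_0-1$, take a product of $a$ coordinates from $O_j$ and $N+1-a$ from $O_{j-1}$. It equals $u^a(1-u)^{N+1-a}$ in the local coordinate of edge $j$, and vanishes elsewhere.

These $g_0-1+N(g_0-2)$ functions are linearly independent and vanish at $0$. Their derivatives span a subspace of $\mathcal W$ of codimension $2N+1$. Hence $\beta$, restricted to these monomials, has rank at least

$$
(N+1)g_0-2(2N+1)\ge(N+1)(g_0-4).
$$

*Many short loops in few dimensions.* Take a large prime $p\ge k_0$, and index $d_0=k_0p$ coordinates by $\{1,\dots,k_0\}\times\mathbb F_p$. The graph of a polynomial of degree at most $N$ over $\mathbb F_p$ selects $k_0$ of these coordinates. Place a copy of the short loop on each of the $p^{N+1}$ graphs, and concatenate the copies.

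Two graphs share at most $N$ coordinates. So a squarefree monomial of degree $N+1$ belonging to one copy vanishes along all the others. The ranks add, giving rank at least $(N+1)(g_0-4)p^{N+1}$.

*Imposing properties 1 and 3.* By Lemma A.3, appending $O(p^N)$ edges ensures property 1. Nothing needs to be appended if $N\le1$. Each added edge changes $\beta$ by a map of rank at most $N+1$, since the derivative of $f(\gamma)$ on it has degree at most $N$.

Property 3 imposes $\sum_{a\le N}\binom{N+1+a}{a}d_0^a=O(p^N)$ linear conditions on $\tilde f$. After this restriction, the rank $r$ of $\beta$ and the number of edges satisfy

$$
r\ge(N+1)(g_0-4)p^{N+1}-O(p^N),\qquad g=g_0p^{N+1}+O(p^N).
$$

Thus $r>\mu g$ for large $p$. Choosing dual systems for $\beta$ gives property 2. $\square$

### A.6 Proof of Theorem 2.4

Put $N=\lfloor\mu\rfloor$, so that $q=2\lceil\mu\rceil$.

**Upper bound.** If $q\alpha\ge1$, choose $L$ with $N+1/L<\mu$, and apply Proposition 2.7 and Theorem 2.9(b). If $q\alpha<1$, output zero; the error is bounded by (3).

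**Lower bound.** If $q\alpha<1$, then (3) gives $\mathcal H_n(1/q,R')\subset\mathcal H_n(\alpha,R)$ for small $R'$. So we may assume $q\alpha\ge1$.

We will encode more than $\mu n$ parameters in the entries that the sweep reads first. We then choose the later entries to detect the information it has lost. Constants below do not depend on $n$ or on the parameters $\theta,\phi,b$.

*Step 1: a family of loops.* Take $\gamma,f_i,\tilde f_j$ from Lemma A.4. For $\vartheta\in[-1,1]^r$, write

$$
\sum_i\vartheta_if_i(u)=\sum_{I\in\{1,\dots,d_0\}^{N+1}}a_I(\vartheta)\,u_{I_1}\cdots u_{I_{N+1}},
$$

with each $a_I$ linear. Let $\mathbb R^{d_1}$ have coordinates $z_{I,k}$ for $1\le k\le N+1$, and put $Q(z)=\sum_I\prod_kz_{I,k}$. Define the linear map $U_\vartheta:\mathbb R^{d_0}\to\mathbb R^{d_1}$ by $z_{I,1}=a_I(\vartheta)u_{I_1}$ and $z_{I,k}=u_{I_k}$ for $k>1$. Then $Q(U_\vartheta u)=\sum_i\vartheta_if_i(u)$.

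For $b$ in the closed unit ball of $\mathbb R^{d_0}$, consider the loop

$$
\gamma_{\vartheta,b}=(U_\vartheta\gamma,\langle b,\gamma\rangle)\quad\text{in }\mathbb R^{d_1}\times\mathbb R.
$$

Let $\Lambda(\vartheta,b)$ collect levels $1,\dots,2N+1$ of its signature, and put

$$
Z(\vartheta,b)=\int\langle b,\gamma\rangle^{N+1}\,dQ(U_\vartheta\gamma).
$$

Levels $1,\dots,N$ vanish by property 1. For signatures with this property, levels $1,\dots,2N+1$ agree with those of the logarithm and add under concatenation. In particular, $\Lambda$ is a Lie polynomial. It has no component of degree one, because the path is closed.

*Step 2: changing the mean of $Z$ while fixing the mean of $\Lambda$.* Let $\nu_0$ be the uniform distribution on the unit ball. Monomials are linearly independent in $L^2(\nu_0)$. So a polynomial perturbation of the density can change the moments of degrees $1,\dots,2N+1$ by any sufficiently small amounts, while preserving total mass and positivity. Hence there are $c_0>0$ and probability measures $\nu_\varphi$, for $\varphi\in[-1,1]^r$, with

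$$
\int b^{\otimes k}\,d(\nu_\varphi-\nu_0)=c_0\,\mathbf 1_{k=N+1}\sum_j\varphi_j\tilde f_j\qquad(0\le k\le2N+1).
$$

A coordinate of $\Lambda$ in which the last basis vector occurs $k$ times is homogeneous of degree $k$ in $b$. Its mean can change only if $k=N+1$. In that case the change is a linear image of the contractions in property 3, which vanish.

Write $\bar\Lambda$ and $\bar Z$ for the means under $\nu_0$. Using property 2 for $Z$, we obtain

$$
\int\Lambda(\vartheta,b)\,d\nu_\varphi=\bar\Lambda(\vartheta),\qquad\int Z(\vartheta,b)\,d\nu_\varphi=\bar Z(\vartheta)+c_0\langle\vartheta,\varphi\rangle.\tag{10}
$$

*Step 3: concatenating the loops.* A *batch* consists of $B$ loops $\gamma_{\theta_i,b_i}$ followed by a correction loop. The correction loop is given by Lemma A.3 with $M=2N+1$ and $\xi=-\sum_i\bar\Lambda(\theta_i)$, summed over the batch. Its number of edges $g'$ does not depend on $B$. It is independent of the $b_i$, and its last coordinate is also independent of the $\theta_i$.

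Since $r>\mu g$, we can fix $B$ and $\delta>0$ with

$$
(1-2\delta)\frac{Br}{Bg+g'}>\mu+\delta.
$$

Put $a=\lfloor\delta n\rfloor$. On $[a,n-a]$, let $Y=(Y_1,Y_2)\in\mathbb R^{d_1}\times\mathbb R$ run through as many complete batches as fit, and then stay at zero. Its parameters are $b=(b_i)$ and $\theta=(\theta_i)\in[-1,1]^D$, where $D\ge(\mu+\delta)n$ for large $n$.

The component $Y_1$ depends only on $\theta$, and does so continuously. The component $Y_2$ depends only on $b$. Both $Y$ and its derivative are uniformly bounded.

*Step 4: balancing.* Fix $\theta,\phi\in[-1,1]^D$. For each $i$, consider the vector

$$
\big(\Lambda(\theta_i,b_i),\ \Lambda(-\theta_i,b_i),\ Z(\theta_i,b_i),\ Z(-\theta_i,b_i)\big)
$$

minus its mean under $\nu_{\phi_i}$. As $b_i$ varies, these centred vectors form a compact set whose convex hull contains zero. The sets are uniformly bounded and lie in a space of fixed dimension. By (BG), some choice $b=b(\theta,\phi)$ makes all partial sums $O(1)$. By (10),

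$$
\sum_iZ(\pm\theta_i,b_i)=\sum_i\bar Z(\pm\theta_i)\pm c_0\langle\theta,\phi\rangle+O(1).\tag{11}
$$

Consider $Y$ with either of the parameter pairs $(\pm\theta,b)$. From time $a$ to the end of any loop, levels $1,\dots,2N+1$ of its signature are a sum of two terms. One is a partial sum of the $\Lambda-\bar\Lambda$. The other is the sum of the at most $B$ means that have not yet been corrected. Both are bounded.

A general interval adds at most two partial loops, each of bounded length. Chen's identity therefore gives $\|S^k(Y)_{s,t}\|\le C$ for all $s\le t$ and $k\le2N+1$. One more integration gives $\|S^q(Y)_{s,t}\|\le C(t-s)$. We use these estimates and $q\alpha\ge1$ when $t-s\ge1$, and the bounded speed when $t-s\le1$. The result is

$$
\|S^k(Y)_{s,t}\|\le C^k(t-s)^{k\alpha}\qquad(1\le k\le q).\tag{12}
$$

*Step 5: the two time series.* Work in the orthogonal sum $H_1\oplus H_2$, where $H_1=\mathbb Re_0\oplus\mathbb R^{d_1}$ and $H_2=\mathbb Re_0'\oplus\mathbb R$. Its dimension depends only on $\mu$.

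Apply Lemma A.2 in $H_1$ to $Q$, and in $H_2$ to the form $u^{N+1}$. This gives polygons $x^{(1)},x^{(2)}$, functions $F_1,F_2$ and constants $c_1,c_2>0$. With $h=\varepsilon n^{-\alpha}$, define $x$ and $y$ by concatenating the following pieces.

| | first $a$ steps | middle steps | last $a$ steps |
|---|---|---|---|
| $x$ | $x^{(1)}$ | constant | $x^{(2)}$ reversed |
| $y$ | segment $\lambda e_0$ | $hY$ | segment $-\lambda e_0'$ |

The outer pieces have boundedly many segments, so they can be subdivided into steps of length $O(\lambda/n)$.

Fix $\lambda$ and then $\varepsilon$ small enough. By (12) and $\lfloor1/\alpha\rfloor\le q$, each piece satisfies the inequalities of Definition 2.2 with radius $R/3$. Chen's identity then gives $x,y\in\mathcal H_n(\alpha,R)$ whenever the parameters are $(\pm\theta,b(\theta,\phi))$. In particular, every $\theta$ occurs in an admissible input.

Apply (9) to the two moving parts of $x$. The integrator equals $F_1(hY_1(t))$ on $[a,n-a]$, and equals $1$ afterwards. By reversal, the integrand equals $F_2(hY_2(t))$ on $[a,n-a]$, and equals $1$ before. Hence, writing $K(\theta,b)$ for the kernel,

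$$
\begin{aligned}
K(\theta,b)&=1+\int_a^{n-a}\big(F_2(hY_2)-1\big)\,dF_1(hY_1)\\
&=1+c_1c_2h^q\Big(\sum_iZ(\theta_i,b_i)+Z_0(\theta)+O(nh)\Big).
\end{aligned}\tag{13}
$$

Here $Z_0(\theta)$ is the integral of $Y_2^{N+1}\,dQ(Y_1)$ over the correction loops, which does not depend on $b$.

*Step 6: inputs that the sweep cannot distinguish.* Fix a sweep with memory $\mu n$. Exchanging $x$ and $y$ if necessary, assume that it reads tile $(a,n-a)$ before tile $(n-a,a)$. Stop it just after $(a,n-a)$.

The nonzero entries of $\rho$ lie in two rectangles.

- The entries with $k\le a$ and $l\le n-a$ have all been read. They depend only on $\theta$, and do so continuously.
- The entries with $k>n-a$ and $l>a$ are all unread. They depend only on $b$.

So the state is a continuous function of $\theta$ with values in $\mathbb R^{\lfloor\mu n\rfloor}$. By (BU), some $\theta$ with $\|\theta\|_1\ge\delta n$ gives the same state as $-\theta$.

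Put $b^\pm=b(\theta,\pm\operatorname{sign}\theta)$. The four inputs $(\pm\theta,b^+)$ and $(\pm\theta,b^-)$ are admissible. The sweep returns one value on the first two and one value on the last two. By (11) and (13), however,

$$
K(\theta,b^+)-K(-\theta,b^+)-K(\theta,b^-)+K(-\theta,b^-)=c_1c_2h^q\big(4c_0\|\theta\|_1+O(1+nh)\big).
$$

Since $h\to0$, this is at least $2c_0c_1c_2\delta\,nh^q$ for large $n$. The same combination of the sweep's outputs is zero. On one of the four inputs, its error is therefore at least

$$
\tfrac12c_0c_1c_2\,\delta\,\varepsilon^q\,n^{1-q\alpha}.\qquad\square
$$
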